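\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Txt}{\mathbf{Txt}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Psd}{\mathbf{Psd}}
\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\st}{\mathrm{start}}
\newcommand{\en}{\mathrm{end}}

\title{Trading Order for Oracles in Monotone Inductive Inference}
\author{Claude}
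\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{language learning in the limit}, a learner is \emph{monotone} if it never withdraws an element of the target language from its hypotheses. Dosko\v{c} and K\"otzing showed that such learners lose power when they cannot see the order of their data, even if they only have to converge semantically. We ask what the order supplies. We show that it can always be replaced by computing power, and we determine exactly how much is required.

An oracle replaces the order for \emph{explanatory} monotone learners if and only if it computes the halting problem. It replaces both the order and the length of the input if and only if it computes the jump of the halting problem, under either notion of convergence. For \emph{behaviourally correct} learners, an oracle replaces the order if and only if it can list, for each $i$, c.e.\ sets which all omit the number $|W_i|$ and one of which is cofinite. Almost every oracle, every incomplete c.e.\ oracle and some oracle of PA degree fail to do this, yet some low oracle which is not of PA degree succeeds. For indexed families, the order can be dropped without any oracle.
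\end{abstract}

\section{Introduction}

In the model of \emph{inductive inference} due to \citet{Gold67}, a learner reads a \emph{text}, that is, an infinite list of the members of an unknown computably enumerable (c.e.) language. After each datum it conjectures a program enumerating a set. It succeeds in the \emph{explanatory} sense ($\Ex$) if its conjectures converge to one program for the language. It succeeds in the \emph{behaviourally correct} sense ($\Bc$) if all but finitely many of them are programs for the language \citep{CL82,OW82}. A \emph{Gold-style} learner ($\G$) sees the whole sequence read so far. A \emph{partially set-driven} learner ($\Psd$) sees only its content and its length \citep{BB75,SR84}, and a \emph{set-driven} learner ($\Sd$) sees only its content \citep{WC80}.

A language may be presented in any order, so one expects the order to be of no use. For unrestricted explanatory learning this is a theorem \citep{SR84,Fulk90}. The situation changes under the monotonicity constraints of \citet{Jantke91} and \citet{Wiehagen91}. A \emph{strongly monotone} learner ($\SMon$) never removes any element from its conjecture, and a \emph{monotone} learner ($\Mon$) never removes an element of the target. \citet{LZ96} found that monotone learners of indexed families can depend on the order when their hypotheses have to describe members of the family. With arbitrary c.e.\ hypotheses, \citet{KS16} showed that strongly monotone learners need the order for explanatory learning but not for behaviourally correct learning. \citet{DK20} then proved
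\begin{equation}\label{eq:DK}
[\Txt\G\SMon\Ex]\not\subseteq[\Txt\Psd\Mon\Ex]
\quad\text{and}\quad
[\Txt\G\Mon\Ex]\not\subseteq[\Txt\Psd\Mon\Bc],
\end{equation}
where brackets denote the collection of learnable classes. The second separation is their main result. Its proof exploits that a learner without the order cannot tell which of several earlier conjectures it has actually made, and so has to honour all of them.

This looks like a lack of information, which no amount of computation would repair. We show that it is a lack of computing power. This leads to the question of the present paper: \emph{which oracles can take the place of the order?} More precisely, for which sets $A$ can $A$-computable partially set-driven, or set-driven, learners learn every class that computable Gold-style learners can, under the same constraint? Only the learner has the oracle; its hypotheses remain ordinary programs. Table~\ref{tab:main} gives the complete answer. It involves the following property, where $W_i$ is the $i$-th c.e.\ set.

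\begin{definition}\label{def:sa}
An oracle is \emph{size-avoiding} if it computes a total function $f$ such that, for every $i$,
\begin{enumerate}[label=(\roman*),nosep]
\item if $W_i$ is finite, then $|W_i|\notin W_{f(i,n)}$ for all $n$, and
\item $W_{f(i,n)}$ is cofinite for some $n$.
\end{enumerate}
\end{definition}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll}
 & $\beta=\Psd$ & $\beta=\Sd$\\ \hline
$\SMon\Bc$ & every $A$ & every $A$\\
$\SMon\Ex$ & $A\ge_T K$ (Theorem~\ref{thm:ex}) & $A\ge_T K$ (Theorem~\ref{thm:sdsmon})\\
$\Mon\Ex$ & $A\ge_T K$ (Theorem~\ref{thm:ex}) & $A\ge_T K'$ (Theorem~\ref{thm:sd})\\
$\Mon\Bc$ & $A$ size-avoiding (Theorem~\ref{thm:bc}) & $A\ge_T K'$ (Theorem~\ref{thm:sd})
\end{tabular}
\caption{Necessary and sufficient conditions for $A$-computable $\beta$-learners to learn all classes learned by computable Gold-style learners. Here $K$ is the halting problem and $K'$ is its jump. The first row is due to \citet{KS16}.}\label{tab:main}
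\end{table}

Oracles have long been used to measure the difficulty of inference; see \citet{AB91} and \citet{FGJ94} for functions and \citet{JS93} for languages. Closest in spirit is the work of \citet{CK16}, who distinguish topological from computational reasons for separations, including some that involve monotone learning. We are not aware of earlier work that identifies the oracles compensating for order. Each lower bound below comes from one explicit class, fixed independently of the learner. Taking $A=\emptyset$ recovers both separations in~\eqref{eq:DK}.

Sections~\ref{sec:ex} and~\ref{sec:bc} treat explanatory and behaviourally correct partially set-driven learners. The same simulations show that both separations in~\eqref{eq:DK} disappear on indexed families (Corollary~\ref{cor:indexed}), although they already occur for uniformly c.e.\ families. Section~\ref{sec:sd} treats set-driven learners. In Section~\ref{sec:sa} we locate the size-avoiding oracles among the Turing degrees. They form a null class, and the only c.e.\ ones are the complete ones. Nevertheless, some of them are low (Theorem~\ref{thm:low}). The two separations in~\eqref{eq:DK} thus have different causes: overcoming the first means solving the halting problem, while the second can be overcome with much less.

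\section{Language Learning in the Limit with Oracles}

We first fix notation, mostly following \citet{DK20}, and then collect the normal forms used in our simulations. For computability theory, including $\Pi^0_1$ classes, see \citet{Soare16}.

\subsection{Preliminaries}

Let $(\varphi_e)_{e\in\N}$ be an acceptable numbering of the partial computable functions and let $W_e$ be the domain of $\varphi_e$. We call $e$ an \emph{index} of $W_e$. The finite part of $W_e$ enumerated in $s$ steps is $W_{e,s}$, with $W_{e,0}=\emptyset$. We fix a computable bijection $\langle\cdot,\cdot\rangle\colon\N^2\to\N$ with projections $\pi_1,\pi_2$. The Turing functionals are $\Phi_0,\Phi_1,\dots$. An oracle $A$ is \emph{low} if $A'\le_T K$. A total function $d$ is \emph{diagonally noncomputable} (DNC) if $d(x)\ne\varphi_x(x)$ whenever $\varphi_x(x)$ is defined. An oracle has \emph{PA degree} if it computes a $\{0,1\}$-valued DNC function.

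A \emph{language} is a c.e.\ subset of $\N$. An \emph{indexed family} is a class $\{L_j\mid j\in\N\}$ for which the relation $x\in L_j$ is decidable. For $S\subseteq\N$, let $S_\#^*$ be the set of finite sequences over $S\cup\{\#\}$, where $\#$ is a pause symbol. Finite sequences are coded bijectively by numbers, and the empty sequence $\varepsilon$ has code $0$. The set of numbers occurring in a finite or infinite sequence $\sigma$ is $\content(\sigma)$, and the first of them to occur is $\first(\sigma)$. A \emph{text} of $L$ is an infinite sequence $T$ over $\N\cup\{\#\}$ with content $L$. Its prefix of length $n$ is $T[n]$.

The $n$-th hypothesis $p(n)$ of a learner $h$ on $T$ is
\[
h(T[n])\ \text{ for }\G,\qquad h(\content(T[n]),n)\ \text{ for }\Psd,\qquad h(\content(T[n]))\ \text{ for }\Sd.
\]
For a $\Psd$-learner $h$ we write $h^*(\sigma)=h(\content(\sigma),|\sigma|)$. On a text of $L$, the restrictions are
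\begin{align*}
\Ex&:\ \text{there is an index $e$ of $L$ with $p(n)=e$ for almost all $n$},\\
\Bc&:\ W_{p(n)}=L\text{ for almost all }n,\\
\SMon&:\ W_{p(n)}\subseteq W_{p(n')}\text{ whenever }n\le n',\\
\Mon&:\ W_{p(n)}\cap L\subseteq W_{p(n')}\text{ whenever }n\le n'.
\end{align*}
Let $\beta\in\{\G,\Psd,\Sd\}$, $\delta\in\{\SMon,\Mon\}$ and $\gamma\in\{\Ex,\Bc\}$. A $\beta$-learner \emph{$\Txt\beta\delta\gamma$-learns} a class $\La$ if, on every text of every $L\in\La$, all its hypotheses are defined and satisfy $\delta$ and $\gamma$. We write $[\Txt\beta\delta\gamma]^A$ for the collection of classes so learned by some partial $A$-computable learner, and we omit $A$ if it is computable.

\subsection{Normal Forms}

We use two known facts. First, every class in $[\Txt\G\delta\gamma]$ has a total computable $\Txt\G\delta\gamma$-learner (\citealp{KP16}; see also \citealp[Thm.~1]{DK20}). Second, suppose that a $\G$-learner $h$, computable or not, $\Ex$-learns $L$. Call $\sigma\in L_\#^*$ a \emph{locking sequence} for $h$ on $L$ if $h(\sigma\rho)=h(\sigma)$ for all $\rho\in L_\#^*$. In this case $W_{h(\sigma)}=L$. Every member of $L_\#^*$ extends to a locking sequence \citep{BB75}.

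A \emph{state} is a pair $(D,t)$ of a finite set and a number. We write $(D,t)\sqsubseteq(D',t')$ if $D\subseteq D'$ and $t\le t'$. A statement about states holds \emph{eventually in $L$} if there is a state $(D_0,t_0)$ with $D_0\subseteq L$ such that it holds for all $(D,t)\sqsupseteq(D_0,t_0)$ with $D\subseteq L$. This notion is preserved under finite conjunctions. Our simulations produce learners of the following form.

\begin{definition}
A total $\Psd$-learner $g$ is \emph{$\Bc$-steady} for $\La$ if, for every $L\in\La$,
\begin{enumerate}[label=(N\arabic*),nosep]
\item $W_{g(D,t)}\cap L\subseteq W_{g(D',t')}$ whenever $(D,t)\sqsubseteq(D',t')$ and $D'\subseteq L$, and
\item eventually in $L$ we have $W_{g(D,t)}=L$.
\end{enumerate}
It is \emph{$\Ex$-steady} if, in addition, $g(D,t)$ is eventually constant in each $L\in\La$.
\end{definition}

Clearly, a learner which is $\gamma$-steady for $\La$ also $\Txt\Psd\Mon\gamma$-learns $\La$.

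\section{Replacing Order by Oracles}

The simulations in this section share some notation. Let $h$ be a total $\G$-learner which learns $\La$ monotonically. Let $\sigma_m$ be the sequence with code $\pi_1(m)$, and put
\[
V_m=W_{h(\sigma_m)},\qquad M(D,t)=\{m\le t\mid \content(\sigma_m)\subseteq D\}.
\]
Thus $M(D,t)$ lists histories that are compatible with the data. Monotonicity of $h$ gives
\begin{equation}\label{eq:mon}
V_m\cap L\subseteq W_{h(\sigma_m\tau)}\qquad\text{whenever }L\in\La\text{ and }\sigma_m\tau\in L_\#^*.
\end{equation}

For strongly monotone $\Bc$-learning, one may simply conjecture the union of the $V_m$ over the compatible histories, as \citet{KS16} do. For monotone $h$, this union may contain wrong elements. By~\eqref{eq:mon}, any single $V_m$ can be repaired by intersecting it with later conjectures of $h$. The difficulty is that new histories keep arriving, so that some term of the union may always be awaiting repair. Our approach is to trim $V_m$ before it is used, in such a way that for each target only finitely many terms ever need repair. The oracle is used only for the trimming.

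The simplest way to trim is to intersect with finitely many languages that contain the data. Such intersections are a familiar device, used for instance by \citet{CP24} for language generation.

\subsection{Explanatory Learning}\label{sec:ex}

For syntactic convergence, all but finitely many terms of the union also have to become visibly redundant. We achieve this by combining the trimming with the search for locking sequences of \citet{SR84} and \citet{Fulk90}. We state the simulation abstractly, since we apply it twice.

\begin{lemma}\label{lem:ex}
Let $h$ be a total $A$-computable $\Txt\G\Mon\Ex$-learner for $\La$. Suppose that we are given an $A$-decidable relation ``$m$ is alive at $(D,t)$''. Say that $m$ \emph{survives on $L$} if it is alive at all states $(D,t)$ with $D\subseteq L$. Assume the following.
\begin{enumerate}[label=\textup{(A\arabic*)},nosep]
\item If $(D,t)\sqsubseteq(D',t')$ and $m$ is alive at $(D',t')$, then $m$ is alive at $(D,t)$.
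\item If $m$ survives on $L\in\La$, then $L\subseteq V_m$.
\item For every $L\in\La$, there is an $m$ surviving on $L$ such that $\sigma_m$ is a locking sequence for $h$ on $L$.
\end{enumerate}
Then some $A$-computable learner $g$ is $\Ex$-steady for $\La$. If $h$ is strongly monotone on $\La$, then moreover $W_{g(D,t)}\subseteq L$ whenever $D\subseteq L\in\La$, so that $g$ is strongly monotone on $\La$.
\end{lemma}

\begin{proof}
Let $\tau(m,D,t)$ be the sequence $\tau\in D_\#^*$ of least code such that
\[
h(\sigma_m\tau\rho)=h(\sigma_m\tau)\quad\text{for all }\rho\in D_\#^*\text{ with }|\tau\rho|\le t.
\]
It exists because $\#^t$ has this property, and it can be computed from $h$. Define
\begin{align*}
Z(m,D,t)&=V_m\cap\bigcap\{V_k\mid k\le m\text{ and $k$ is alive at }(D,t)\},\\
P(m,D,t)&=Z(m,D,t)\cap W_{h(\sigma_m\tau(m,D,t))},
\end{align*}
where an empty intersection is $\N$. Call $m$ \emph{settled} at $(D,t)$ if $m\in M(D,t)$, $m$ is alive at $(D,t)$ and $\tau(m,D,t)=\varepsilon$. Let $\ell(D,t)$ be the least settled number, or $t$ if there is none. We let
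\[
W_{g(D,t)}=\bigcup\{P(m,D,t)\mid m\in M(D,t),\ m\le\ell(D,t)\}.
\]
The index $g(D,t)$ is obtained from $h$ and the S-m-n Theorem as a function of the finite set of triples
\begin{equation}\label{eq:triples}
\big(m,\ \{k\le m\mid k\text{ is alive at }(D,t)\},\ \tau(m,D,t)\big),\qquad m\in M(D,t),\ m\le\ell(D,t).
\end{equation}
It depends on the state in no other way. Thus $g$ is total and $A$-computable.

We first show that the cut-off at $\ell(D,t)$ does not change the conjectured set. Suppose that $\ell=\ell(D,t)$ is settled and $m>\ell$. As $\ell$ is alive, every set intersected in $Z(\ell,D,t)$ is also intersected in $Z(m,D,t)$. As $\tau(\ell,D,t)=\varepsilon$, we obtain
\[
P(m,D,t)\subseteq Z(m,D,t)\subseteq Z(\ell,D,t)=P(\ell,D,t).
\]
If no number is settled, nothing is cut off. In both cases, $W_{g(D,t)}$ is the union of $P(m,D,t)$ over all $m\in M(D,t)$. For $D\subseteq L\in\La$, property~\eqref{eq:mon} now yields
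\[
W_{g(D,t)}\cap L=\bigcup_{m\in M(D,t)}Z(m,D,t)\cap L.
\]
The set $M(D,t)$ grows with the state, and by (A1) so does $Z(m,D,t)$. This proves (N1). If $h$ is strongly monotone, then $V_m\subseteq L$ for all $m\in M(D,t)$, which gives the additional claim.

For convergence, fix $L\in\La$. If $\content(\sigma_m)\not\subseteq L$, then $m$ is never in $M(D,t)$ for $D\subseteq L$. Otherwise, let $\tau_m\in L_\#^*$ have least code such that $\sigma_m\tau_m$ is a locking sequence for $h$ on $L$. Each of the finitely many sequences in $L_\#^*$ of smaller code is refuted by some continuation in $L_\#^*$. Hence, eventually in $L$, we have $m\in M(D,t)$ and $\tau(m,D,t)=\tau_m$. Furthermore, by (A1), for each $k$ it holds eventually in $L$ that $k$ is alive if and only if it survives on $L$.

So each number is either eventually settled or eventually not settled. By (A3), there is a least number $\ell$ of the first kind. Eventually in $L$, we then have $\ell(D,t)=\ell$, the set of triples~\eqref{eq:triples} is constant, and so is $g(D,t)$. Every term $P(m,D,t)$ of this final hypothesis is contained in $W_{h(\sigma_m\tau_m)}=L$. The term $P(\ell,D,t)=Z(\ell,D,t)$ is an intersection of sets $V_k$ with $k$ surviving on $L$, so it contains $L$ by (A2). The final hypothesis is therefore correct.
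\end{proof}

The halting problem decides whether a hypothesis contains the data, and this is all the lemma needs. For the matching lower bound, we combine the use of singletons in \citet{KS16} and \citet[Thm.~4]{DK20} with the classical locking argument for $K$ \citep[see][]{OSW86}.

\begin{theorem}\label{thm:ex}
For every oracle $A$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $K\le_T A$.
\item $[\Txt\G\Mon\Ex]\subseteq[\Txt\Psd\Mon\Ex]^A$.
\item $[\Txt\G\SMon\Ex]\subseteq[\Txt\Psd\SMon\Ex]^A$.
\item $[\Txt\G\SMon\Ex]\subseteq[\Txt\Psd\Mon\Ex]^A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and declare $m$ alive at $(D,t)$ if $D\subseteq V_m$. This relation is $A$-decidable and satisfies (A1)--(A3). Lemma~\ref{lem:ex} gives (b) and (c), each of which implies (d).

Now assume (d). Fix $x_0\notin K$ and consider the class
\[
\La_1=\{K,\N\}\cup\{\{x\}\mid x\in\N\}.
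\]
A Gold-style learner conjectures $\content(\sigma)$ while this set has at most one element. Afterwards it conjectures $K\cup\{\first(\sigma)\}$ if $x_0\notin\content(\sigma)$, and $\N$ otherwise. With fixed indices for these conjectures, it witnesses $\La_1\in[\Txt\G\SMon\Ex]$.

Let $g$ be an $A$-computable $\Txt\Psd\Mon\Ex$-learner for $\La_1$. As $\N\in\La_1$, the function $g^*$ is total. Let $\sigma$ be a locking sequence for $g^*$ on $K$. We claim that
\[
x\notin K\iff\exists t\colon g^*(\sigma x^t)\ne g^*(\sigma).
\]
If $x\in K$, there is no such $t$ by the choice of $\sigma$. Let $x\notin K$. Since $g$ learns $\{x\}$, there is a $t$ with $x\in W_{g^*(x^t)}$. Monotonicity on $\N$ gives $x\in W_{g^*(x^t\sigma)}$, and $g^*(x^t\sigma)=g^*(\sigma x^t)$ as $g$ is partially set-driven. Since $W_{g^*(\sigma)}=K$, the claim follows. So the complement of $K$ is c.e.\ in $A$, which gives (a).
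\end{proof}

\subsection{Behaviourally Correct Learning}\label{sec:bc}

With semantic convergence the union need not be cut off, which leaves more freedom in trimming its terms. The next lemma states what is required.

\begin{lemma}\label{lem:bc}
Let $h$ be a total $A$-computable $\Txt\G\Mon\Bc$-learner for $\La$. Suppose that $A$ computes indices of c.e.\ sets $Z(m,D,t)$ with the following properties.
\begin{enumerate}[label=\textup{(Z\arabic*)},nosep]
\item If $(D,t)\sqsubseteq(D',t')$, then $Z(m,D,t)\subseteq Z(m,D',t')\subseteq V_m$.
\item For each $L\in\La$ there is a $j$ such that $Z(m,D,t)\subseteq L$ for all $m\ge j$, all finite $D\subseteq L$ and all $t$.
\item If $V_m=L\in\La$, then eventually in $L$ we have $Z(m,D,t)=L$.
\end{enumerate}
Then some $A$-computable learner is $\Bc$-steady for $\La$.
\end{lemma}

\begin{proof}
Let $g(D,t)$ be an index of
\[
\bigcup_{m\in M(D,t)}\Big(Z(m,D,t)\cap\bigcap_{\tau\in D_\#^*,\ |\tau|\le t}W_{h(\sigma_m\tau)}\Big).
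\]
The union and the intersections are finite, so $g$ can be chosen total and $A$-computable. Let $D\subseteq L\in\La$. By~\eqref{eq:mon} and (Z1), the $m$-th term meets $L$ exactly in $Z(m,D,t)\cap L$. Hence (N1) follows from (Z1).

Choose $j$ as in (Z2). The terms with $m\ge j$ are always subsets of $L$. For each $m<j$ with $\content(\sigma_m)\subseteq L$, there is a $\tau\in L_\#^*$ with $W_{h(\sigma_m\tau)}=L$, as $h$ learns $L$. So, eventually in $L$, these finitely many terms are subsets of $L$ as well. Finally, there is an $m$ with $\content(\sigma_m)\subseteq L$ and $V_m=L$. By (Z3), its term eventually equals $L$. This proves (N2).
\end{proof}

We come to the main characterization. The idea is as follows. If $V_m\not\subseteq W_j$, then there is a first stage at which the enumeration of $V_m$ leaves $W_j$. Suppose that data from $W_j$ confirm $V_m$ up to some stage. The learner can then safely continue the enumeration, provided that it never crosses this one critical stage. The critical stage is the size of a c.e.\ set, so a size-avoiding oracle can steer clear of it.

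For the converse, we use a class of the same shape as the one in \citet[Thm.~7]{DK20}. Their cut points are chosen to defeat a given learner. Ours are the numbers $|W_i|$.

\begin{theorem}\label{thm:bc}
For every oracle $A$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $A$ is size-avoiding.
\item $[\Txt\G\Mon\Bc]\subseteq[\Txt\Psd\Mon\Bc]^A$.
\item $[\Txt\G\Mon\Ex]\subseteq[\Txt\Psd\Mon\Bc]^A$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that (a) implies (b). Let $f\le_T A$ be as in Definition~\ref{def:sa}, and let $h$ be a total computable $\Txt\G\Mon\Bc$-learner for $\La$. Write $V_{m,s}=W_{h(\sigma_m),s}$. From $h(\sigma_m)$ and $j$ we compute an index $r(m,j)$ with
\[
W_{r(m,j)}=\{s\mid V_{m,s}\subseteq W_j\}.
\]
This is an initial segment of $\N$. If $V_m\not\subseteq W_j$, its size is the least $s$ with $V_{m,s}\not\subseteq W_j$. Put
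\begin{align*}
Y(m,t)&=\bigcap_{j\le m}\ \bigcup_{n\le t}W_{f(r(m,j),n)},\\
Z(m,D,t)&=\bigcup\big\{V_{m,s}\ \big|\ \exists u\le s\colon V_{m,u}\subseteq D\ \wedge\ \{u,u+1,\dots,s\}\subseteq Y(m,t)\big\}.
\end{align*}
Each of these sets is c.e., and an index for it is obtained from finitely many values of $f$. We check the conditions of Lemma~\ref{lem:bc}. Condition (Z1) is immediate.

For (Z2), let $L=W_j$, $m\ge j$ and $D\subseteq L$. Suppose that $u\le s$ are as in the definition of $Z(m,D,t)$, but $V_{m,s}\not\subseteq W_j$. Since $V_{m,u}\subseteq D\subseteq W_j$, we have $u<|W_{r(m,j)}|\le s$. Hence $|W_{r(m,j)}|\in Y(m,t)$, contradicting Definition~\ref{def:sa}(i).

For (Z3), by Definition~\ref{def:sa}(ii) there are $t_0$ and $u$ such that $Y(m,t_0)$ contains all numbers from $u$ on. Then $Z(m,D,t)=V_m$ for all $(D,t)\sqsupseteq(V_{m,u},t_0)$. This proves (b), which implies (c).

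It remains to show that (c) implies (a). Let $a_{i,z}=3\langle i,z\rangle$, $b_i=3i+1$ and $c_i=3i+2$, and say that these numbers have \emph{level} $i$. Define the uniformly c.e.\ sets
\begin{align*}
C_i&=\{a_{i,z}\mid z\in\N\},\\
B&=\{b_i\mid i\in\N\}\cup\{a_{i,z}\mid i\in\N,\ z<|W_i|\},\\
B_k&=\{x\in B\mid x\text{ has level at most }k\}\cup C_k\cup\{c_k\},
\end{align*}
and let $\La_2=\{B\}\cup\{C_i\mid i\in\N\}\cup\{B_k\mid k\in\N\}$. Using fixed indices for these sets, let $h(\sigma)$ describe
\[
\begin{cases}
\emptyset,&\text{if }\content(\sigma)=\emptyset,\\
B_k,&\text{else, if $k$ is least with }c_k\in\content(\sigma),\\
C_i,&\text{else, if $\first(\sigma)\in C_i$ and no datum in $\sigma$ has level above $i$},\\
B,&\text{otherwise.}
\end{cases}
\]
On a text of a member of $\La_2$, the successive conjectures form a subsequence of $\emptyset,C_i,B,B_k$ for some $i,k$. The last one is correct; for the target $B$, this uses that $B$ has elements of every level. A change to $B_k$ is monotone because $B_k$ is the only member of $\La_2$ containing $c_k$. A change from $C_i$ to $B$ occurs only if the target is $B$ or some $B_k$ with $k>i$. The intersection of such a target with $C_i$ lies in $B$, so this change is monotone too. Hence $\La_2\in[\Txt\G\Mon\Ex]$.

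By (c), there is an $A$-computable $\Txt\Psd\Mon\Bc$-learner $g$ for $\La_2$. Let $\alpha_{i,n}=(a_{i,0},\dots,a_{i,n-1})$. Since $g$ learns $C_i$, it is defined on these sequences. So there is a total $f\le_T A$ with
\[
W_{f(i,n)}=\{z\ge n\mid a_{i,z}\in W_{g^*(\alpha_{i,n})}\},
\]
and for each $i$ this set is cofinite for all large $n$. Call $i$ \emph{bad} if $W_i$ is finite and $|W_i|\in W_{f(i,n)}$ for some $n$. We show that only finitely many $i$ are bad.

Let $\rho_i$ be a finite sequence listing $b_i$, all $a_{j,z}\in B$ with $j,z\le i$, and, if $W_i$ is finite, all of $B\cap C_i$. Then $\rho_0\rho_1\rho_2\cdots$ is a text of $B$, and $\content(\rho_0\cdots\rho_i)\subseteq B_i$ for every $i$. Let $i$ be bad with witness $n$, and put $y=|W_i|$. Then $n\le y$, so all entries of $\alpha_{i,n}$ occur in $\rho_i$. Thus $\rho_0\cdots\rho_i$ has a rearrangement $\rho'$ which begins with $\alpha_{i,n}$, and $\rho'$ is a prefix of a text of $B_i$. We have $a_{i,y}\in W_{g^*(\alpha_{i,n})}\cap B_i$. Since $g$ is monotone on $B_i$ and partially set-driven, it follows that
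\[
a_{i,y}\in W_{g^*(\rho')}=W_{g^*(\rho_0\cdots\rho_i)}.
\]
But $a_{i,y}\notin B$. So every bad $i$ causes a wrong hypothesis at the end of block $\rho_i$ on our text of $B$. As $g$ learns $B$, there are only finitely many bad $i$.

For these finitely many $i$, redefine $f(i,n)$ to be a fixed index of $\N\setminus\{|W_i|\}$. The resulting $A$-computable function satisfies Definition~\ref{def:sa}.
\end{proof}

Every $A\ge_T K$ is size-avoiding. Indeed, take
\begin{equation}\label{eq:Ksa}
W_{f(i,0)}=\{z\mid z<|W_i|\},\qquad
W_{f(i,n+1)}=\begin{cases}\{z\mid z\ge n\},&\text{if }|W_i|<n,\\ \emptyset,&\text{otherwise.}\end{cases}
\end{equation}
We will see in Section~\ref{sec:sa} that the converse fails.

The classes $\La_1$ and $\La_2$ are uniformly c.e. The next result shows that no uniformly decidable class could take their place. For explanatory learning of indexed families with a freely chosen hypothesis space, \citet{DK20} report order independence and credit it to Lange and Zeugmann. In our version, the given learner may use arbitrary c.e.\ indices and need only converge semantically.

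\begin{corollary}\label{cor:indexed}
Let $\gamma\in\{\Ex,\Bc\}$. Every indexed family in $[\Txt\G\Mon\gamma]$ is in $[\Txt\Psd\Mon\gamma]$.
\end{corollary}

\begin{proof}
Let $\La=\{L_j\mid j\in\N\}$ be the family and let $h$ be a total computable learner for it. For $\Bc$, apply Lemma~\ref{lem:bc} with $A=\emptyset$ and
\[
Z(m,D,t)=V_m\cap\bigcap\{L_j\mid j\le m,\ D\subseteq L_j\}.
\]
Conditions (Z1) and (Z2) are clear. Condition (Z3) holds because, eventually in $L$, only supersets of $L$ remain among the intersected $L_j$.

For $\Ex$, let $j=\pi_2(m)$. Declare $m$ alive at $(D,t)$ if $D\cup\content(\sigma_m)\subseteq L_j$ and $h(\sigma_m\rho)=h(\sigma_m)$ for all $\rho\in(L_j)_\#^*$ of code at most $t$. This relation is decidable and satisfies (A1). If $m$ survives on $L$, then $L\subseteq L_j$ and $\sigma_m$ is a locking sequence for $h$ on $L_j$. So $V_m=L_j$, which gives (A2). For (A3), pair the code of a locking sequence on $L$ with a $j$ such that $L_j=L$. Now apply Lemma~\ref{lem:ex}.
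\end{proof}

\subsection{Set-Driven Learning}\label{sec:sd}

A set-driven learner can use the number of distinct data as a clock. This clock stops on a finite target, so the learner has to foresee whether more time would make it shrink its hypothesis to the data. One further jump answers this question.

\begin{lemma}\label{lem:sd}
Let $A\ge_T K$, and let $g$ be $A$-computable and $\gamma$-steady for $\La$. Then $\La\in[\Txt\Sd\Mon\gamma]^{A'}$. If $W_{g(D,t)}\subseteq L$ whenever $D\subseteq L\in\La$, then $\La\in[\Txt\Sd\SMon\gamma]^A$.
\end{lemma}

\begin{proof}
Define
\[
\hat g(D)=\begin{cases}
\text{an index of }D,&\text{if }\exists t\ge|D|\colon W_{g(D,t)}\subseteq D,\\
g(D,|D|),&\text{else, if }D\subseteq W_{g(D,|D|)},\\
\text{an index of }D\cup W_{g(D,|D|)},&\text{otherwise.}
\end{cases}
\]
Inclusion in either direction between a c.e.\ set and a given finite set is $K$-decidable. So the first test is c.e.\ in $A$ and the second is $A$-decidable, whence $\hat g\le_T A'$. For $D\subseteq L\in\La$ we have
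\[
W_{\hat g(D)}\cap L=D\cup(W_{g(D,|D|)}\cap L).
\]
In the first case this holds because (N1) gives $W_{g(D,|D|)}\cap L\subseteq W_{g(D,t)}\subseteq D$; in the other cases it is immediate. By (N1), the right-hand side grows with $D$, so $\hat g$ is monotone on $L$.

If $L$ is finite, then by (N2) the first case applies to $D=L$, and $\hat g(L)$ is correct. Let $L$ be infinite, and let $(D_0,t_0)$ witness the convergence of $g$ in $L$. If $D_0\subseteq D\subseteq L$ and $|D|\ge t_0$, then $W_{g(D,t)}=L$ for all $t\ge|D|$. So the second case applies, and $\hat g$ inherits the convergence of $g$.

Under the additional assumption, omit the first case. Then $\hat g\le_T A$, and $W_{\hat g(D)}=D\cup W_{g(D,|D|)}$ is a subset of $L$ which grows with $D$. It equals $L$ if $D=L$, and infinite targets are handled as before.
\end{proof}

\begin{theorem}\label{thm:sdsmon}
We have that $[\Txt\G\SMon\Ex]\subseteq[\Txt\Sd\SMon\Ex]^A$ if and only if $K\le_T A$.
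\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:ex}, as set-driven learners are partially set-driven. For sufficiency, apply the second part of Lemma~\ref{lem:sd} to the learner constructed in the proof of Theorem~\ref{thm:ex}.
\end{proof}

For monotone learners the further jump cannot be avoided, even when the given learner already ignores the order. For computable $A$, the failure of (d) below is due to \citet{KSS17}.

\begin{theorem}\label{thm:sd}
For every oracle $A$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $K'\le_T A$.
\item $[\Txt\G\Mon\Ex]\subseteq[\Txt\Sd\Mon\Ex]^A$.
\item $[\Txt\G\Mon\Bc]\subseteq[\Txt\Sd\Mon\Bc]^A$.
\item $[\Txt\Psd\Mon\Ex]\subseteq[\Txt\Sd\Mon\Bc]^A$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proofs of Theorems~\ref{thm:ex} and~\ref{thm:bc}, together with~\eqref{eq:Ksa}, give a $K$-computable $\gamma$-steady learner for each class in $[\Txt\G\Mon\gamma]$. By Lemma~\ref{lem:sd}, (a) implies (b) and (c). Each of these implies (d).

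Assume (d). In this proof let $a_z=3z$, $b_{i,n}=3\langle i,n\rangle+1$ and $c=2$. Put
\[
C=\{a_z\mid z\in\N\},\qquad F_{i,n}=\{a_z\mid z<n\}\cup\{b_{i,n}\},\qquad E_{i,n}=C\cup\{b_{i,n},c\},
\]
and let
\[
\La_3=\{C\}\cup\{F_{i,n}\mid W_i\text{ is finite},\ n\in\N\}\cup\{E_{i,n}\mid W_i\text{ is infinite},\ n\in\N\}.
\]
Since $F_{i,n}\subseteq E_{i,n}$, there is a computable $q$ such that $W_{q(i,n,s)}$ is $E_{i,n}$ if $|W_i|>s$, and $F_{i,n}$ otherwise. Consider the following learner on $(D,t)$. If $D$ contains no $b_{i,n}$, it outputs a fixed index of $C$. Otherwise it takes the least $b_{i,n}\in D$, and outputs a fixed index of $E_{i,n}$ if $c\in D$ and $q(i,n,|W_{i,t}|)$ if $c\notin D$. This learner converges correctly on every member of $\La_3$. It is monotone because, once $b_{i,n}$ has appeared, all its hypotheses contain the target. Hence $\La_3\in[\Txt\Psd\Mon\Ex]$.

Let $g$ be an $A$-computable $\Txt\Sd\Mon\Bc$-learner for $\La_3$. Fix $n$ such that $g(\{a_z\mid z<n\})$ is an index of $C$. For every $i$, the value $g(F_{i,n})$ is defined, since $F_{i,n}$ is contained in a member of $\La_3$. If $W_i$ is finite, then this value is an index of $F_{i,n}$, which omits $a_n$. If $W_i$ is infinite, then monotonicity on a text of $E_{i,n}$ beginning with $a_0,\dots,a_{n-1},b_{i,n}$ forces the learner to keep $a_n$. Thus
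\[
W_i\text{ is infinite}\iff a_n\in W_{g(F_{i,n})}.
\]
The left-hand side is $\Pi^0_2$-complete, so every $\Pi^0_2$ set is c.e.\ in $A$. In particular $K\le_T A$, and therefore $K'$ is c.e.\ in $A$. The complement of $K'$ is $\Pi^0_2$, so it is c.e.\ in $A$ as well. This gives (a).
\end{proof}

The simulations also show that, apart from computability, a monotone learner gains nothing from the order or the length of its input.

\begin{corollary}\label{cor:arbitrary}
Let $\gamma\in\{\Ex,\Bc\}$. If learners may be arbitrary functions, then set-driven and Gold-style learners $\Mon\gamma$-learn the same classes of languages.
\end{corollary}

\begin{proof}
Extend a given Gold-style learner to a total function $h$, and let $A$ compute both $h$ and $K$. Lemmas~\ref{lem:ex} and~\ref{lem:bc} only require $h\le_T A$, and so do their applications in the proofs of Theorems~\ref{thm:ex} and~\ref{thm:bc}. We obtain an $A$-computable $\gamma$-steady learner and apply Lemma~\ref{lem:sd}.
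\end{proof}

\subsection{The Strength of Size-Avoiding Oracles}\label{sec:sa}

It remains to see how much Theorem~\ref{thm:bc} demands of an oracle. We begin with three kinds of oracles that are too weak. We use the completeness criterion of \citet{Arslanov81} in the following form \citep[see][]{JLSS89}: a c.e.\ set which computes a DNC function computes $K$.

\begin{theorem}\label{thm:weak}
We have the following.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Every size-avoiding oracle computes a DNC function. In particular, a c.e.\ oracle is size-avoiding if and only if it computes $K$.
\item The size-avoiding oracles have Lebesgue measure zero.
\item Some oracle of PA degree is not size-avoiding.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $f$ be as in Definition~\ref{def:sa}. Searching for an element of $\bigcup_n W_{f(i,n)}$ yields a total $d\le_T f$ with
\begin{equation}\label{eq:d}
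d(i)\ne|W_i|\quad\text{for all }i.
\end{equation}
Let $r$ be total computable such that $|W_{r(x)}|=\varphi_x(x)$ whenever $\varphi_x(x)$ is defined. Then $d\circ r$ is DNC. The second claim follows from Arslanov's criterion and~\eqref{eq:Ksa}.

(b) We use a majority vote. If the claim fails, then for some functional $\Phi$ the Borel set $S$ of all $X$ for which $\Phi^X$ satisfies Definition~\ref{def:sa} has positive measure. By the Lebesgue density theorem, $\mu(S)>2/3$ for the measure $\mu$ obtained by conditioning on a suitable finite prefix of $X$. The classes
\[
U(i,z)=\{X\mid\exists n\colon\Phi^X(i,n)\text{ is defined and }z\in W_{\Phi^X(i,n)}\}
\]
are uniformly $\Sigma^0_1$. For fixed $i$, each $X\in S$ lies in $U(i,z)$ for almost all $z$. So $\mu(U(i,z))>1/2$ for some $z$. This inequality is a c.e.\ condition, so we can compute such a number $z(i)$ from $i$. By the Recursion Theorem, there is an $i$ with $|W_i|=z(i)$. As $2/3+1/2>1$, the class $S$ meets $U(i,z(i))$, contradicting Definition~\ref{def:sa}(i).

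(c) We force with $\Pi^0_1$ classes, as in \citet{JS72}. Let $Q_0$ be the class of $\{0,1\}$-valued DNC functions. Given a nonempty $\Pi^0_1$ class $Q_s$, we distinguish two cases.

\emph{1.~Case:} There are $i$ and $X\in Q_s$ such that $\Phi_s^X(i)$ is undefined. Fix this $i$ and let $Q_{s+1}$ consist of all such $X\in Q_s$.

\emph{2.~Case:} $\Phi_s^X$ is total for all $X\in Q_s$. By compactness, the relation ``$\Phi_s^X(i)>z$ for all $X\in Q_s$'' between $i$ and $z$ is c.e. By the Recursion Theorem, there is an $i$ with
\[
W_i=\{z\mid\forall X\in Q_s\colon\Phi_s^X(i)>z\},\qquad\text{and hence}\qquad |W_i|=\min_{X\in Q_s}\Phi_s^X(i).
\]
Let $Q_{s+1}=\{X\in Q_s\mid\Phi_s^X(i)=|W_i|\}$.

In both cases $Q_{s+1}$ is a nonempty $\Pi^0_1$ class. By compactness, there is an $X\in\bigcap_s Q_s$. It has PA degree and computes no total function satisfying~\eqref{eq:d}.
\end{proof}

These results might suggest that size-avoiding oracles have to compute $K$. After all, a cofinite c.e.\ set is named by a single index, and the oracle has no control over its enumeration afterwards. We show that a low oracle suffices. The point is to use self-referential indices, whose enumeration would stop if their use were found to harm the construction. The bookkeeping by small sets is modelled on forcing with bushy trees \citep[see][]{KM17}, and the jump is controlled as in the Low Basis Theorem of \citet{JS72}.

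A \emph{piece} is a triple $p=(i,n,e)$, and $i$ is its \emph{column}. We put $\st(p)=n$ and let $\en(p)\in\N\cup\{\infty\}$ be $n$ plus the running time of $\varphi_e(0)$. The piece describes the interval
\[
I_p=\{z\in\N\mid\st(p)\le z\le\en(p)\},
\]
which is decidable uniformly in $p$. The piece is \emph{safe} if $W_i$ is infinite or $|W_i|\notin I_p$.

Write $p\prec q$ if $p$ and $q$ have the same column and $\en(p)<\st(q)$. This is a decidable strict partial order. A set of pieces is \emph{$k$-thin} if it contains no $\prec$-chain of $k+1$ elements. The union of a $k$-thin and an $l$-thin set is $(k+l)$-thin. Comparing values in $\N\cup\{\infty\}$, let
\[
N_0=\{p=(i,n,e)\mid\st(p)\le|W_i|\le\en(p)\}.
\]
This set is $1$-thin, and every piece outside it is safe. It is $K$-decidable, because $\st(p)\le|W_i|$ and $\en(p)<|W_i|$ are both c.e.\ conditions.

Let $\rho$ be a finite sequence of pieces and $\cB$ a set of such sequences. A sequence \emph{avoids} $N$ if none of its entries is in $N$. We call $\cB$ \emph{$k$-small over $\rho$} if there is a $k$-thin set $N$, a \emph{witness}, such that $\rho\eta\notin\cB$ for every finite sequence $\eta$ avoiding $N$.

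\begin{lemma}\label{lem:small}
For c.e.\ sets, the statement ``$\cB$ is not $k$-small over $\rho$'' is c.e., uniformly in $k$, $\rho$ and an index of $\cB$. Moreover, let $\cB$ be c.e.\ and $k$-small over $\rho$ with witness $N$. Then the following hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item We have $\rho\notin\cB$. If $\eta$ avoids $N$, then $\cB$ is $k$-small over $\rho\eta$.
\item If $\cE$ is $l$-small over $\rho$, then $\cB\cup\cE$ is $(k+l)$-small over $\rho$.
\item If $\cB\cup\cE$ is not $(k+1)$-small over $\rho$, then there is an $\eta$ avoiding $N_0$ such that $\rho\eta\in\cE$ and $\cB$ is $k$-small over $\rho\eta$.
\item For all $i$ and $n$, there is a piece $p$ in column $i$ with $\st(p)\ge n$ and $\en(p)=\infty$ such that $\cB$ is $k$-small over $\rho p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The witnesses form a $\Pi^0_1$ class of sets of pieces, uniformly in the given data. By compactness, its emptiness is a c.e.\ condition. For (a), the empty sequence avoids $N$, and $N$ remains a witness over $\rho\eta$. For (b), take the union of two witnesses.

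For (c), the set $N\cup N_0$ is $(k+1)$-thin. So some $\eta$ avoiding it satisfies $\rho\eta\in\cB\cup\cE$. As $\eta$ avoids $N$, we have $\rho\eta\notin\cB$, and (a) applies.

For (d), the Recursion Theorem gives, for each $m\ge n$, a piece $p_m=(i,m,e_m)$ such that
\[
\varphi_{e_m}(0)\text{ halts}\iff\cB\text{ is not $k$-small over }\rho p_m.
\]
If some $\varphi_{e_m}(0)$ does not halt, then $p_m$ is as required. Otherwise every $p_m$ has a finite end and, by (a), belongs to $N$. Since $\st(p_m)=m$, each $p_m$ satisfies $p_m\prec p_{m'}$ for all large $m'$. So $N$ contains arbitrarily long $\prec$-chains, a contradiction.
\end{proof}

\begin{theorem}\label{thm:low}
There is a size-avoiding oracle which is low and not of PA degree.
\end{theorem}

\begin{proof}
Using the oracle $K$, we build an infinite sequence $H$ of safe pieces, which we regard as a function on $\N$. We maintain a finite prefix $\rho$ of $H$, a number $k$ and an index of a c.e.\ set $\cB$ which is $k$-small over $\rho$. Initially $\rho=\varepsilon$, $k=0$ and $\cB=\emptyset$. The prefix is only extended and the set $\cB$ only grows. For a finite sequence $\nu$, a computation $\Phi_s^\nu(x)$ is undefined if it queries a position outside $\nu$. Stage $s$ has three steps, each using the current values of $\rho$, $k$ and $\cB$.

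\emph{1.~Step.} Let $\cE=\{\nu\mid\Phi_s^\nu(s)\text{ is defined}\}$. If $\cB\cup\cE$ is $(k+1)$-small over $\rho$, replace $\cB$ by $\cB\cup\cE$ and $k$ by $k+1$. Otherwise, extend $\rho$ to a member of $\cE$ by Lemma~\ref{lem:small}(c).

\emph{2.~Step.} Let $\cE_{x,v}=\{\nu\mid\Phi_s^\nu(x)=v\}$. By Lemma~\ref{lem:small} and the Recursion Theorem, we can effectively find an $x$ such that $\varphi_x(x)$ is the first $v\in\{0,1\}$ for which $\cB\cup\cE_{x,v}$ is found not to be $(k+1)$-small over $\rho$, and is undefined if there is no such $v$. If $\varphi_x(x)=v$, extend $\rho$ to a member of $\cE_{x,v}$ by Lemma~\ref{lem:small}(c). If $\varphi_x(x)$ is undefined, replace $\cB$ by $\cB\cup\cE_{x,0}\cup\cE_{x,1}$ and $k$ by $2k+2$. This preserves smallness by Lemma~\ref{lem:small}(b).

\emph{3.~Step.} Let $s=\langle i,n\rangle$. If $|W_i|<n$, append a piece as in Lemma~\ref{lem:small}(d) for $i$ and $n$. It is safe because it starts above $|W_i|$.

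All case distinctions are $K$-decidable. So are the properties of the required extensions, which can therefore be found by search. The extensions in the first two steps avoid $N_0$, so all pieces are safe. The third step acts infinitely often, so $H$ is infinite.

By Lemma~\ref{lem:small}(a), the current prefix never belongs to the current $\cB$. Each set added to $\cB$ is closed under extension, so no prefix of $H$ belongs to any such set. Consequently, $\Phi_s^H(s)$ is defined if and only if the first step of stage $s$ took its second alternative. This shows $H'\le_T K$. Likewise, for the number $x$ from the second step, either $\Phi_s^H(x)=\varphi_x(x)$ with both sides defined, or $\Phi_s^H(x)$ has no value in $\{0,1\}$. Hence $H$ computes no $\{0,1\}$-valued DNC function.

Finally, define $f\le_T H$ by
\[
W_{f(i,0)}=\{z\mid z<|W_i|\},\qquad
W_{f(i,n+1)}=\begin{cases}I_{H(n)},&\text{if $H(n)$ has column $i$},\\ \emptyset,&\text{otherwise.}\end{cases}
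\]
Condition (i) of Definition~\ref{def:sa} holds because all pieces are safe. If $W_i$ is infinite, then $W_{f(i,0)}=\N$. If $W_i$ is finite, then the third step supplies a cofinite interval in column $i$. So condition (ii) holds as well.
\end{proof}

Together with Theorems~\ref{thm:ex} and~\ref{thm:bc}, this tells the two separations in~\eqref{eq:DK} apart.

\begin{corollary}
There is a low oracle $A$ such that
\[
[\Txt\G\Mon\Bc]\subseteq[\Txt\Psd\Mon\Bc]^A\quad\text{but}\quad[\Txt\G\SMon\Ex]\not\subseteq[\Txt\Psd\Mon\Ex]^A.
\]
No c.e.\ oracle has both properties.
\end{corollary}

\begin{proof}
Take $A$ from Theorem~\ref{thm:low}; being low, it does not compute $K$. The last claim follows from Theorem~\ref{thm:weak}(a).
\end{proof}

\section{Conclusion and Future Work}

For monotone learners with c.e.\ hypotheses, the order of the data serves only as a substitute for computation. It is dispensable for noncomputable learners and for indexed families. In general, the oracles that replace it are those computing $K$ in the explanatory case and the size-avoiding ones in the behaviourally correct case. Giving up the length of the input as well raises the requirement to $K'$ in both cases.

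Theorems~\ref{thm:weak} and~\ref{thm:low} show that being size-avoiding neither implies nor follows from having PA degree. It would be interesting to know whether the property has a description in terms of Kolmogorov complexity, and how it relates to the covering properties of \citet{GMN21}. On the side of learning, one may also ask which oracles compensate for stricter memory limitations, such as monotone iterative learning.

\end{document}
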